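\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Ws}{W^\star}

\title{Exact Group-Aware Matrix Completion\\ and the Stopping Sets of the Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many partially observed matrices each row carries a few labels, such as a brain region and a recording session. The rows that share a label form a low-rank block, although the whole matrix may have full rank. Overlapping blocks are expected to share information, but the existing guarantee for this model requires every block to be sampled well enough to be completed alone. We determine when the sharing succeeds, for any pattern of overlap and any known sampling distribution. Call a set of rows a \emph{stopping set} if it fills a non-negligible fraction of every category that it meets. Up to subpolynomial factors, matrices with incoherent blocks can be completed if and only if every stopping set is observed in every column and every row is observed on every non-negligible set of columns. Under this condition a polynomial-time estimator recovers the matrix exactly from noiseless data, and its entrywise error under noise matches a minimax lower bound in the same sense. The subpolynomial factor in the error bound is necessary, up to the constant in its exponent. On some full-rank $m^2\times m$ matrices, $m^{o(1)}$ observations per row suffice, while overlapping nuclear-norm penalties need $m^{1-o(1)}$ per row however they are weighted.
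\end{abstract}

\section{Introduction}

A neuron belongs to a brain region and to a recording session. A user belongs to an age group and to an occupation. Golubovic, Shen, Allen and Zikry \cite{game} model such data by asking that the rows in each meta-category form a low-rank matrix. Their estimator, GAME, penalizes a weighted sum of the nuclear norms of these overlapping blocks. The aim is for a poorly observed group to be filled in through the groups that it overlaps, and their experiments show the largest gains under structured missingness.

Their theory does not cover this effect. It assumes uniform sampling, and it requires about $(n+m)\log(n+m)$ observations in \emph{every} category of an $n\times m$ matrix. At that density each category can be completed without the others. They name general sampling as an important open direction. The underlying question is which patterns of overlap and missingness allow groups to recover jointly what none can recover alone, and whether this can be done efficiently.

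We answer this question up to subpolynomial factors. The sets of rows that must be observed are the \emph{stopping sets} of the overlap. For disjoint categories these are about as small as the categories. For crossed categories they can all be nearly as large as the whole matrix, even when the categories are tiny.

\paragraph{Contributions}
\begin{itemize}
\item \textbf{A sampling condition that is necessary and sufficient.} One combinatorial quantity $\Lambda$ of the categories and the sampling distribution governs the problem. About $1/\Lambda$ observations are needed for recovery, and $N$ observations with noise level $\sigma$ give entrywise error about $\sigma/\sqrt{N\Lambda}$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). Whole categories may be absent from some columns.
\item \textbf{A polynomial-time estimator.} Our estimator, RELAY, learns linear relations inside the categories and composes them along the overlap. Its entrywise guarantee involves neither the global rank nor any singular value. It yields exact recovery and recovery of every category's subspace (Theorem~\ref{thm:exact} and Corollary~\ref{cor:subspace}).
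\item \textbf{The price of borrowing at a distance.} Our bound loses a factor $\exp\big(C\sqrt{\log\nu\log(n+m)}\big)$, where $\nu$ is local rank times incoherence. No estimator avoids a loss of this form (Proposition~\ref{prop:sharp}).
\item \textbf{A separation from overlapping nuclear norms.} With any weights, GAME fails on sign matrices if no category has more than $m/4$ observations (Proposition~\ref{prop:game}). This can exceed the necessary sample size by a factor $m^{1-o(1)}$.
\end{itemize}

Section~\ref{sec:method} gives the model, the algorithm and the guarantees, and Section~\ref{sec:examples} applies them to three designs. The proofs are in the appendices.

\section{Related Work}

\subsection{Matrix Completion with Structured Missingness}

Exact recovery of an incoherent matrix of low \emph{global} rank from uniform samples goes back to \cite{cr,gross}; see \cite{hariri} for recent sharp bounds. Noisy completion under non-uniform sampling is studied in \cite{nw,klopp}. Xi, Yu and Chen \cite{xyc} give entry-specific upper bounds for known monotone sampling probabilities, and lower bounds in terms of the total sampling mass of a row or a column. Chatterjee \cite{chatterjee} characterizes the deterministic patterns that allow recovery in mean square. Blockwise missingness is treated in \cite{zcl,ltt}. All of these works use one latent space for all rows.

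\subsection{Limits of Existing Group-Wise Methods}

High-rank matrix completion \cite{ebn} allows a union of subspaces, each of which is recovered from its own members. The closest work is \cite{game}, which introduced our model. Under the per-category sample condition above, it bounds the Frobenius error by a sum of per-category complexities. It assumes only bounded entries, whereas we assume that each block is incoherent, as is usual for exact and entrywise recovery. Our lower bound for GAME is in the spirit of Oymak et al.\ \cite{oymak}, who show for other simultaneous structures that a sum of norms needs about as many measurements as the best single norm.

\subsection{Local Constraints and Iterative Decoding}

If the column space of every block were known, each column of the matrix would be a word of a real Tanner code \cite{tanner}, and its missing entries would be erasures. We take peeling and stopping sets from erasure decoding \cite{luby,di}. Our routing lemma is a weighted relative of the spread-boosting theorem of Guruswami, Lee and Razborov \cite{glr}, which also loses a fixed factor at each step. In those works the code is given. Here it is unknown, and it must be learned from samples so sparse that two rows of a category may have no observed column in common.

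Writing a row as a combination of other rows is the self-expression idea of \cite{ev}. Reducing the residual geometrically with fresh samples appears in the golfing scheme \cite{gross}. Kelner et al.\ \cite{kelner} alternate a spectral step on the residual with a repair by regression, and our rounds follow that outline. Their argument uses the low rank of the residual, which is not available here.

\section{Relayed Matrix Estimation (RELAY)}\label{sec:method}

\subsection{Problem Formulation}

Let $\Ws\in\R^{n\times m}$ with $m\ge2$, and put $D=n+m$. Each category $c\in\cC$ is a nonempty set $I_c\subseteq[n]$ of $n_c$ rows. For a matrix $Z$, we write $Z_c$ for the block on $I_c$, $Z_k$ for row $k$, and $\|Z\|_\infty$ for the largest absolute entry. We observe $N$ i.i.d.\ triples $(i_u,j_u,X_u)$ with
\[
(i_u,j_u)\sim\pi,\qquad X_u=\Ws_{i_uj_u}+\xi_u .
\]
The distribution $\pi$ on $[n]\times[m]$ is known and otherwise arbitrary. It may have zeros.

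Let $\cM(\nu,\alpha)$ be the set of matrices $W$ with $\|W\|_\infty\le\alpha$ such that, for every $c$, the orthogonal projectors $P_c$ and $Q_c$ onto the column and row spaces of $W_c$ satisfy
\begin{equation}\label{eq:inc}
\max_{k\in I_c}P_c(k,k)\le\frac{\nu}{n_c},\qquad \max_{j\in[m]}Q_c(j,j)\le\frac{\nu}{m}.
\end{equation}
A $\mu$-incoherent block of rank $r$ satisfies \eqref{eq:inc} with $\nu=\mu r$. Conversely, taking traces in \eqref{eq:inc} gives $\operatorname{rank}W_c\le\nu$. From now on $P_c$ and $Q_c$ refer to $\Ws$.

\begin{definition}[Stopping Sets and the Bottleneck]
Let $0<\rho\le1$. A nonempty set $S\subseteq[n]$ is \emph{$\rho$-stopping} if $|S\cap I_c|\ge\rho n_c$ for every category that meets $S$. The \emph{bottleneck} is
\[
\Lambda(\rho)=\min\Big\{\ \min_{S\ \rho\text{-stopping},\ j\in[m]}\pi(S\times\{j\}),\quad \min_{i\in[n],\ |J|\ge\rho m}\pi(\{i\}\times J)\ \Big\}.
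\]
\end{definition}

The function $\Lambda$ is nondecreasing in $\rho$. Adding categories can only remove stopping sets, so it can only increase $\Lambda$.

\subsection{Algorithm and Optimization}

The identity $\Ws_c=P_c\Ws_c$ writes each row as a combination of the rows of any of its categories, with coefficients of size at most $\nu/n_c$. Repeated substitution spreads a row over distant parts of the matrix. A route records which substitutions are made.

\paragraph{Routes.}
A \emph{route} of depth $\ell$ from row $i$ consists of sets $H_0,\dots,H_{\ell-1}\subseteq[n]$ and maps $g_s:H_s\to\cC$ with $k\in I_{g_s(k)}$ for all $k\in H_s$. Given a family $A=(A_c)$ of matrices $A_c\in\R^{I_c\times I_c}$, whose rows we pad with zeros, define vectors in $\R^n$ by
\begin{equation}\label{eq:route}
y^0=e_i,\qquad y^{s+1}=\sum_{k\in H_s}y^s_k\,A_{g_s(k)}(k,\cdot),\qquad a(A)=y^\ell+\sum_{s<\ell}\sum_{k\notin H_s}y_k^s\,e_k .
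\end{equation}
For the averaging matrices $A_c=\one\one^\top/n_c$, we write $z^s$ for $y^s$ and $\omega$ for $a(A)$. In this case mass in $H_s$ is spread evenly over a category and all other mass stops. So $\omega$ is a probability vector, which we call the \emph{weight} of the route.

We want routes whose weights end up where the observations are.

\begin{definition}[Plan]
Let $0<L\le1$. An \emph{$(\ell,L,\eta)$-plan} gives each row $i$ a list of $m+1$ routes of depth $\ell$ from $i$, with weights $\omega^{i1},\dots,\omega^{im}$ and $\omega^i$, such that:
\begin{enumerate}
\item[(P1)] $|\{j:\pi_{ij}<L/m\}|\le\eta m$ for all $i$;
\item[(P2)] $\omega^{ij}\big(\{k:\pi_{kj}<L\omega^{ij}_k\}\big)\le\eta$ for all $i,j$;
\item[(P3)] $\frac1m\sum_j\omega^{i}\big(\{k:\pi_{kj}<L\omega^{i}_k\}\big)\le\eta$ for all $i$.
\end{enumerate}
\end{definition}

\begin{proposition}[Finding a Plan]\label{prop:plan}
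Suppose each row lies in at most $\kappa$ categories. Let $\ell\ge1$, $0<\eta\le1$ and $\rho\le\frac{\eta}{2\kappa^2}\big(\frac{\eta}{4n}\big)^{1/\ell}$, with $\Lambda(\rho)>0$. A greedy procedure finds an $(\ell,L,\eta)$-plan with $L\ge\Lambda(\rho)/(4\ell)$, in time polynomial in $D,\kappa,\ell$ and $\log(1/\Lambda(\rho))$. It does not need to know $\Lambda(\rho)$.
\end{proposition}

\paragraph{The estimator.}
Given $\ell$, set
\begin{equation}\label{eq:par}
\Gamma=\nu^\ell,\qquad \tau=\frac1{40\nu^2\Gamma^2},\qquad\delta=\tau^3,\qquad\eta=\frac{\delta^2}{32},
\end{equation}
and fix an $(\ell,L,\eta)$-plan. Split the data into $3T$ batches of size $N_0=\lfloor N/(3T)\rfloor$. For a current estimate $M$ and a set $B$ of observations, the reweighted residual is
\[
Y=\frac1{|B|}\sum_{u\in B}\frac{X_u-M_{i_uj_u}}{\pi_{i_uj_u}}\,e_{i_u}e_{j_u}^\top .
\]
On rows we use the inner product $\langle x,x'\rangle_m=\frac1m\sum_jx_jx'_j$ and its norm $\|\cdot\|_m$.

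\medskip
\hrule\smallskip
\noindent\textbf{Algorithm 1: one round of RELAY.} The input is $M$, an error bound $t$, and three fresh batches.
\smallskip\hrule
\begin{enumerate}
\item \emph{Borrowed directions (first batch).} For each $i$, form the $n\times m$ matrix
\[
G^i_{kj}=\sqrt{\omega^i_k/m}\;Y_{kj}\,\one\{\pi_{kj}\ge L\max(\omega^i_k,1/m)\}.
\]
Let $E_i$ be the span of its right singular vectors with singular value above $\tau t$.

\item \emph{Local directions.} For each $c$ and $k\in I_c$, let $F_{c,k}$ be spanned by $M_k$ and the right singular vectors of $M_c$ with singular value above $\tau t\sqrt{n_cm}$. Let $\mathcal V_i$ list $\|\cdot\|_m$-orthonormal bases of $E_i$ and of all the $F_{c,k}$.

\item \emph{Row fit (second batch).} Split the batch into $\lceil200\log D\rceil$ equal parts, discarding any remainder. For $v\in\mathcal V_i$, let $\chi_{iv}$ be the median over the parts of $\frac1m\sum_jv_jY_{ij}\one\{\pi_{ij}\ge L/m\}$. Put $M'_i=M_i+\sum_v\gamma_vv$, where $\gamma$ minimizes
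\[
\Big\|\sum_{v\in\mathcal V_i}\gamma_vv\Big\|_m^2-2\sum_{v\in\mathcal V_i}\gamma_v\chi_{iv}\quad\text{subject to}\quad\|\gamma\|_1\le R:=\frac{6\sqrt\nu\,\Gamma t}{\tau}.
\]

\item \emph{Local relations.} For each $c$ and $k\in I_c$, choose row $k$ of $\widehat A_c$ to minimize $\|[(I-\widehat A_c)M'_c]_k\|_m$ among vectors with entries in $[-\nu/n_c,\nu/n_c]$.

\item \emph{Relay (third batch).} For each $(i,j)$, compute $\widehat a=a(\widehat A)$ along the route with weight $\omega^{ij}$, and output
\[
M^+_{ij}=\sum_k\widehat a_k\big(M_{kj}+Y_{kj}\one\{\pi_{kj}\ge L\omega^{ij}_k\}\big).
\]
\end{enumerate}
\hrule
\medskip

RELAY starts from $M=0$ and $t=\alpha$. Each round replaces $M$ by $M^+$ and halves $t$. It returns $\widehat W=M$ after $T$ rounds, or as soon as
\[
t<t_\star:=\delta^{-1}\max\Big\{2\sigma\sqrt{C_1\log D/(N_0L)},\ 4\beta\Big\}.
\]
Here $\sigma,\beta$ are the noise parameters below and $C_1$ is the universal constant of Lemma~\ref{lem:sample}. A round consists of polynomially many singular value decompositions and convex quadratic programs. Unless stated otherwise, we take $\ell=\lceil\sqrt{\log D/\log\nu}\,\rceil$ and the plan of Proposition~\ref{prop:plan}.

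\subsection{Theoretical Guarantees of RELAY}

\begin{assumption}[Noise]\label{a:noise}
Given $(i_u,j_u)$, the noise satisfies $|\E\xi_u|\le\beta$ and $\E|\xi_u|^p\le p!\,\sigma^p$ for all integers $p\ge2$.
\end{assumption}

\begin{assumption}[Local Incoherence]\label{a:inc}
$\Ws\in\cM(\nu,\alpha)$ with $2\le\nu\le D$.
\end{assumption}

\begin{assumption}[Cover]\label{a:cover}
Every row lies in at least one and at most $\kappa\le D$ categories.
\end{assumption}

The bias $\beta$ allows a signal that is only close to $\cM(\nu,\alpha)$. The parameters $\sigma,\beta,\nu,\alpha$ are known upper bounds.

\begin{theorem}[Entrywise Error]\label{thm:main}
There is a universal constant $C$ with the following property. Let
\[
K=\exp\big(C\sqrt{\log\nu\,\log D}\big),\qquad\rho=\frac1{\kappa^2K}.
\]
Under Assumptions~\ref{a:noise}--\ref{a:cover}, if $T\ge1$ and $N\Lambda(\rho)\ge KT$, then RELAY runs in time polynomial in $D$ and $N$, and with probability at least $1-TD^{-10}$,
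\begin{equation}\label{eq:main}
\|\widehat W-\Ws\|_\infty\le2^{-T}\alpha+K\bigg(\sigma\sqrt{\frac{T}{N\Lambda(\rho)}}+\beta\bigg).
\end{equation}
\end{theorem}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Fix any categories, any $\pi$ and any $\nu\ge2$, and let the noise be $\mathcal N(0,\sigma^2)$. For every estimator there is $\Ws\in\cM(\nu,\alpha)$ such that, with probability at least $1/4$,
\[
\|\widehat W-\Ws\|_\infty\ge
\begin{cases}
\alpha&\text{if }N\Lambda(1/\nu)\le\frac12\text{, even when }\sigma=0,\\[2pt]
\min\Big\{\alpha,\ \dfrac{\sigma}{2\sqrt{N\Lambda(1/\nu)}}\Big\}&\text{otherwise.}
\end{cases}
\]
\end{theorem}

Without noise, the term $2^{-T}\alpha$ can be removed using no further samples. Let $\Omega$ be the set of observed positions, and let $\varsigma>0$ be a known lower bound on the nonzero singular values of the blocks $\Ws_c$. Given $M$, let $\widehat P_c,\widehat Q_c$ project onto the left and right singular vectors of $M_c$ with singular value above $\varsigma/2$, and update
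\begin{equation}\label{eq:newton}
M\leftarrow\arg\min_Z\ \sum_{(i,j)\in\Omega}(Z_{ij}-\Ws_{ij})^2+\sum_{c}\|(I-\widehat P_c)Z_c(I-\widehat Q_c)\|_F^2 .
\end{equation}

\begin{theorem}[Exact Recovery]\label{thm:exact}
In Theorem~\ref{thm:main}, let $\sigma=\beta=0$ and $T\ge C'\log(D+D\alpha/\varsigma)$ for a universal constant $C'$. With probability at least $1-(T+1)D^{-10}$, the least-squares iteration \eqref{eq:newton} started at $\widehat W$ converges quadratically to $\Ws$.
\end{theorem}

\begin{corollary}[Subspace Recovery in Every Category]\label{cor:subspace}
Let $\varepsilon$ be the right side of \eqref{eq:main}. On the event of Theorem~\ref{thm:main}, the following holds for every nonzero block. If $\Ws_c$ has rank $r_c$ and smallest nonzero singular value $\varsigma_c$, and $\widehat Q_c$ projects onto the top $r_c$ right singular vectors of $\widehat W_c$, then
\[
\|\widehat Q_c-Q_c\|_\op\le2\varepsilon\sqrt{n_cm}/\varsigma_c .
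\]
\end{corollary}

\paragraph{Discussion.}
\textit{(i) In what sense the bounds match.} The upper and lower bounds evaluate $\Lambda$ at different densities. Both densities are $D^{-o(1)}$ when $\nu$ and $\kappa$ are $D^{o(1)}$. This identifies the exponent of the sample complexity, and shows that it is the same for efficient and for unrestricted estimators.

\begin{corollary}[Sample Exponent]\label{cor:exp}
Take any sequence of covers and sampling distributions with $D\to\infty$ and $\kappa=D^{o(1)}$, and let
\[
\zeta^\star=\lim_{\epsilon\downarrow0}\ \limsup_{D\to\infty}\ \frac{\log(1/\Lambda(D^{-\epsilon}))}{\log D}.
\]
Suppose there are $N=\lceil D^\zeta\rceil$ noiseless observations, with $\zeta>0$. If $\zeta>\zeta^\star$, then for every $\nu=D^{o(1)}$, RELAY has entrywise error at most $\alpha2^{-\log^2D}$ on $\cM(\nu,\alpha)$ with probability $1-o(1)$. If $\zeta<\zeta^\star$, then for some $\nu=D^{o(1)}$ and infinitely many $D$, every estimator has error at least $\alpha$ with probability at least $1/4$ on some matrix in $\cM(\nu,\alpha)$.
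\end{corollary}

\textit{(ii) The factor $K$ is needed.} Each step through a category can amplify noise by a power of $\nu$. This limits every estimator.

\begin{proposition}[Sharpness of $K$]\label{prop:sharp}
Fix $\nu\ge2$. For infinitely many $D$ there is a cover with $\kappa=2$ such that, under uniform sampling, no estimator satisfies the error guarantee of Theorem~\ref{thm:main} with $C=1/13$.
\end{proposition}

\textit{(iii) When overlapping nuclear norms cannot borrow.} GAME minimizes the squared error on the observed entries plus $\sum_c\lambda_c\|W_c\|_*$, optionally under a bound on $\|W\|_\infty$ that $\Ws$ satisfies.

\begin{proposition}[Lower Bound for GAME]\label{prop:game}
Let $\Ws$ have entries $\pm1$, observed without noise, with at most $m/4$ observed entries in each category. For any weights $\lambda_c\ge0$, which may depend on the data, every GAME solution satisfies
\[
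\sum_c\lambda_c\|\widehat W_c-\Ws_c\|_F\ge\frac12\sum_c\lambda_c\|\Ws_c\|_F .
\]
\end{proposition}

\section{Examples}\label{sec:examples}

In this section $\nu$ is bounded and $T=O(\log D)$.

\subsection{Disjoint Categories}

The minimal stopping sets are the subsets of one category $c$ of size $\lceil\rho n_c\rceil$. Under uniform sampling,
\[
\Lambda(\rho)=\frac{\min\{\lceil\rho n_{\min}\rceil,\lceil\rho m\rceil\}}{nm},\qquad n_{\min}=\min_cn_c .
\]
The sample complexity is therefore $(n+nm/n_{\min})D^{o(1)}$. Nothing is borrowed, and the smallest category must see every column.

\subsection{Crossed Regions and Sessions with Block Missingness}

Suppose every region--session pair has the same number of rows. A $\rho$-stopping set fills a fraction $\rho$ of some region. It therefore meets a fraction $\rho$ of the sessions and fills a fraction $\rho$ of each, so it has at least $\rho^2n$ rows.

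Take $\rho$ as in Theorem~\ref{thm:main}. Delete any set of entries with at most $\rho m/2$ in each row and $\rho^2n/2$ in each column, and sample uniformly from the rest. Then $\Lambda(\rho)\ge\rho^2/(2D)$, so $(n+m)^{1+o(1)}$ observations suffice, whatever the numbers of regions and sessions. If there are at least $2/\rho^2$ regions, the deleted set can remove entire regions from a column.

Without deletions there is a shorter plan. Spreading over the region and then over the sessions gives the uniform weight at depth two, with $L=1/\max(n,m)$. By Theorem~\ref{thm:plan}, $O((n+m)\log^2D)$ observations then suffice.

\subsection{Many Sites with Small Categories}\label{sec:sites}

Let $m$ be a large power of two. There are $m$ sites with $m$ rows each, so $n=m^2$. Within a site, the rows are the edges of a $d$-regular bipartite Ramanujan graph and the categories are its vertices. Let $d$ be the least power of two above $256K^2$, so $d=m^{o(1)}$. Under uniform sampling, Lemma~\ref{lem:exp} gives $\Lambda(\rho)\ge\rho^2/(2n)$ for $\rho=1/(4K)$. Hence $m^{o(1)}$ observations per row suffice. At this sample size each category sees only $m^{o(1)}$ of the $m$ columns.

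Now let every row of site $s$ equal row $s$ of a Hadamard matrix. The resulting $\Ws$ has full rank $m$, lies in $\cM(2,1)$, and is recovered exactly by Theorem~\ref{thm:exact}. Appendix~\ref{app:game} shows that GAME has entrywise error at least $1/2$ with high probability whenever $N\le nm/(8d)$, for all weights that are not all zero. This remains true if a global nuclear-norm penalty is added. So GAME needs $m^{1-o(1)}$ observations per row.

\section{Discussion}

Overlap does let groups borrow strength, and the stopping sets determine how much. For the design of a study, this suggests crossing the labels so that no small set of rows is nearly closed off from the rest. Sampling each group heavily is then unnecessary.

The results have limitations. They match up to subpolynomial changes in both the sample size and the density $\rho$, so they do not give the threshold for one fixed $\nu$. Proposition~\ref{prop:sharp} shows that the loss is needed for the noisy entrywise bound, and we do not know whether it is needed for noiseless recovery. The sampling distribution must be known. Finally, the constants in \eqref{eq:par} are far too conservative for practice, and we report no experiments. It would be useful to find a single convex program with the same guarantee.

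\appendix

\section{Theory for Routing through Overlapping Categories}

\subsection{The Transport Identity}

\begin{lemma}[Transport]\label{lem:transport}
Fix a route of depth $\ell$ from $i$, with weight $\omega$. Let $\nu\ge2$ and $\Gamma=\nu^\ell$, and suppose $\|A_c\|_\infty\le\nu/n_c$ for all $c$. Then the vectors in \eqref{eq:route} satisfy $|a_k|\le\Gamma\omega_k$ and $\sum_{s<\ell}\|y^s\|_1\le\Gamma$. Moreover, for every $Z\in\R^{n\times m}$,
\begin{equation}\label{eq:transport}
Z_i=\sum_ka_kZ_k+\sum_{s<\ell}\sum_{k\in H_s}y^s_k\,\big[(I-A_{g_s(k)})Z_{g_s(k)}\big]_k .
\end{equation}
\end{lemma}

\begin{proof}
By induction, $|y^s_k|\le\nu^sz^s_k$. Both bounds follow, since $\|z^s\|_1\le1$ and $\sum_{s<\ell}\nu^s\le\nu^\ell$. By the definition of $y^{s+1}$,
\[
\sum_ky^s_kZ_k-\sum_ky^{s+1}_kZ_k=\sum_{k\notin H_s}y^s_kZ_k+\sum_{k\in H_s}y^s_k\big[(I-A_{g_s(k)})Z_{g_s(k)}\big]_k .
\]
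Summing over $s<\ell$ gives \eqref{eq:transport}.
\end{proof}

\subsection{Constructing a Plan}

For a vector $b$ and a set $S$, write $b(S)=\sum_{k\in S}b_k$.

\begin{lemma}[Peeling]\label{lem:peel}
If $H\subseteq[n]$ contains no $\theta$-stopping set, one can greedily find $g:H\to\cC$ with $k\in I_{g(k)}$ for all $k\in H$ and $|g^{-1}(c)|<\theta n_c$ for all $c$.
\end{lemma}

\begin{proof}
Let $H'$ be the set of rows of $H$ not yet assigned. If $H'$ is nonempty, then it is not $\theta$-stopping, so some $c$ has $0<|H'\cap I_c|<\theta n_c$. Assign all these rows to $c$ and repeat. No category is used twice.
\end{proof}

\begin{lemma}[Routing]\label{lem:route}
Let $\theta=\kappa^{-1}(\eta/(4n))^{1/\ell}$. Suppose $b\in[0,\infty)^n$ satisfies $b(S)\ge1$ for every $\theta$-stopping set $S$. Then from each row one can construct a route of depth $\ell$ whose weight satisfies $\omega(\{k:\omega_k>2\ell b_k\})\le\eta/2$.
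\end{lemma}

\begin{proof}
Given $z^s$, put $H_s=\{k:z^s_k>b_k\}$. Every nonempty $S\subseteq H_s$ has $b(S)<z^s(S)\le1$, so $H_s$ contains no $\theta$-stopping set. Take $g_s$ from Lemma~\ref{lem:peel}. Then
\[
z^{s+1}_k=\sum_{c:\,k\in I_c}\frac{z^s(g_s^{-1}(c))}{n_c}\le\kappa\theta\,\|z^s\|_\infty .
\]
Hence $\|z^\ell\|_\infty\le(\kappa\theta)^\ell=\eta/(4n)$. At each step, the mass that stops at row $k$ is at most $b_k$. So $\omega_k\le\ell b_k+\eta/(4n)$. If $\omega_k>2\ell b_k$, this forces $\omega_k<\eta/(2n)$, and there are at most $n$ such rows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plan}]
Let $\theta$ be as in Lemma~\ref{lem:route}, so that $\rho\le\eta\theta/(2\kappa)$. In particular $\rho\le\eta$, and every $\theta$-stopping set is $\rho$-stopping. Write $\Lambda=\Lambda(\rho)$. We first construct a plan for any given $L\le\Lambda/(2\ell)$.

\textbf{(P1).} The set $J=\{j:\pi_{ij}<L/m\}$ has $\pi(\{i\}\times J)<L\le\Lambda$. Hence $|J|<\rho m\le\eta m$.

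\textbf{(P2).} Apply Lemma~\ref{lem:route} with $b_k=\pi_{kj}/(2\ell L)$.

\textbf{(P3).} Here one route must serve most columns at once. Let $q_k$ be the $\lceil\eta m/2\rceil$-th smallest entry in row $k$ of $\pi$. At least $\eta m/2$ columns have $\pi_{kj}\le q_k$, and fewer than $\eta m/2$ have $\pi_{kj}<q_k$.

We claim that $q(S)\ge\Lambda$ for every $\theta$-stopping set $S$. By averaging, there is a column $j$ for which $H=\{k\in S:\pi_{kj}\le q_k\}$ has at least $\eta|S|/2$ elements. If $H$ contained no $\rho$-stopping set, Lemma~\ref{lem:peel} would give
\[
|H|<\rho\sum_{c:\,I_c\cap S\ne\emptyset}n_c\le\frac\rho\theta\sum_c|I_c\cap S|\le\frac{\rho\kappa}{\theta}|S|\le\frac\eta2|S|,
\]
a contradiction. So $H$ contains a $\rho$-stopping set $S'$, and $q(S)\ge\pi(S'\times\{j\})\ge\Lambda$.

Now apply Lemma~\ref{lem:route} with $b=q/(2\ell L)$. The rows with $q_k<L\omega_k$ have total weight at most $\eta/2$. Every other row has $\pi_{kj}<L\omega_k$ for fewer than $\eta m/2$ columns. This proves (P3).

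Finally, run these constructions for $L=1,\frac12,\frac14,\dots$. Discard a value if a peeling gets stuck or one of (P1)--(P3) fails. The first value kept is at least $\Lambda/(4\ell)$.
\end{proof}

\section{Theory for Recovery with Overlapping Categories}

\subsection{Notation and Stochastic Bounds}

Assumptions~\ref{a:noise}--\ref{a:cover} hold throughout this appendix. Fix an $(\ell,L,\eta)$-plan with the parameters \eqref{eq:par}. Let $M$ be fixed, put $\Delta=\Ws-M$, and suppose $\|\Delta\|_\infty\le t$. Let $\bar t=t+\sigma$. Given its position $(k,j)$, an observed residual $X-M_{kj}$ has mean within $\beta$ of $\Delta_{kj}$. By Minkowski's inequality, its $p$-th absolute moment is at most $p!\,\bar t^{\,p}$ for $p\ge2$.

We use the following form of the matrix Bernstein inequality.

\begin{lemma}\label{lem:bern}
Let $S$ be a random symmetric $d\times d$ matrix with $\E|S|^p\preceq p!\,\bar t^{\,p}L^{1-p}I$ for all integers $p\ge2$, where $|S|=(S^2)^{1/2}$. The mean $\bar S$ of $N_0$ independent copies satisfies
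\[
\Pr\big(\|\bar S-\E S\|_\op\ge x\bar t\,\big)\le2d\,e^{-N_0Lx^2/8}\qquad(0<x\le1).
\]
\end{lemma}

\begin{proof}
Let $\phi=xL/(4\bar t)$. The power series gives $\E e^{\phi S}\preceq I+\phi\,\E S+(2\phi^2\bar t^2/L)I$. Since $\log B\preceq B-I$ for $B\succ0$, we get $\log\E e^{\phi S}\preceq\phi\,\E S+(2\phi^2\bar t^2/L)I$.

For fixed symmetric $H$ and random symmetric $X$, one has $\E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\E e^X)$ \cite[Cor.~3.3]{tropp}. Applying this $N_0$ times gives
\[
\E\operatorname{tr}e^{\phi N_0(\bar S-\E S)}\le d\,e^{2N_0\phi^2\bar t^2/L}.
\]
Markov's inequality bounds the largest eigenvalue. The same argument applies to $-S$.
\end{proof}

\begin{lemma}[Sampling]\label{lem:sample}
There is a universal constant $C_1$ such that, if
\begin{equation}\label{eq:cond}
N_0L\ge C_1\delta^{-2}(1+\sigma/t)^2\log D\qquad\text{and}\qquad\beta\le\delta t/4,
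\end{equation}
then each of the following statements about one batch fails with probability at most $D^{-20}$.
\begin{enumerate}
\item[(a)] For fixed $i$, the matrix $\bar G^i_{kj}=\sqrt{\omega^i_k/m}\,\Delta_{kj}$ satisfies $\|G^i-\bar G^i\|_\op\le\delta t$.
\item[(b)] For a fixed probability distribution $\mu$ on $[n]\times[m]$ with $\mu(\{\pi<L\mu\})\le\eta$, and a fixed array $f$ with $|f_{kj}|\le\mu_{kj}$,
\[
\Big|\sum_{k,j}f_{kj}\big(Y_{kj}\one\{\pi_{kj}\ge L\mu_{kj}\}-\Delta_{kj}\big)\Big|\le\delta t .
\]
\item[(c)] For fixed $i$ and fixed $v$ with $\|v\|_m=1$, we have $|\chi_{iv}-\langle v,\Delta_i\rangle_m|\le\delta t$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we bound the bias and the fluctuation by $\delta t/2$. Lemma~\ref{lem:bern} is used with $x=\delta t/(2\bar t)$.

(a) Write $\omega=\omega^i$. By (P1) and (P3), the positions excluded from $G^i$ have measure at most $2\eta$ under the weights $\omega_k/m$. So
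\[
\|\E G^i-\bar G^i\|_F\le t\sqrt{2\eta}+\beta\le\delta t/2 .
\]
The matrix $G^i$ is a mean of independent terms $(X-M_{kj})w_{kj}e_ke_j^\top$. Here $w_{kj}=\sqrt{\omega_k/m}/\pi_{kj}$ at retained positions, and $w_{kj}=0$ elsewhere. The retention rule gives
\[
w_{kj}\le1/L,\qquad\pi_{kj}w_{kj}^2\le\min(1/m,\omega_k)/L .
\]
Thus every row sum and every column sum of $(\pi_{kj}w_{kj}^p)$ is at most $L^{1-p}$. Let $S$ be the $D\times D$ symmetric dilation of one term. Then $|S|^p$ is diagonal, with $|X-M_{kj}|^pw_{kj}^p$ in positions $k$ and $n+j$. Hence Lemma~\ref{lem:bern} applies.

(b) The bias is at most $\eta t+\beta$. One term has $p$-th absolute moment at most $p!\,\bar t^{\,p}\sum\mu_{kj}(\mu_{kj}/\pi_{kj})^{p-1}$, where the sum is over retained positions with $\mu_{kj}>0$. This is at most $p!\,\bar t^{\,p}L^{1-p}$, so Lemma~\ref{lem:bern} applies with $d=1$.

(c) By (P1) and Cauchy--Schwarz, the bias is at most $t\sqrt\eta+\beta$. One term has second moment at most
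\[
2\bar t^2\sum_{j:\,\pi_{ij}\ge L/m}\frac{v_j^2}{m^2\pi_{ij}}\le\frac{2\bar t^2}{L}.
\]
By \eqref{eq:cond} and Chebyshev's inequality, the mean over one part is within $\delta t/2$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $\exp(-\lceil200\log D\rceil/8)\le D^{-20}$.
\end{proof}

\subsection{Entrywise Error Bound}

\begin{lemma}[One Round Halves the Error]\label{lem:round}
If $\|\Ws-M\|_\infty\le t$ and \eqref{eq:cond} holds, then $\|\Ws-M^+\|_\infty\le t/2$ with probability at least $1-D^{-10}$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:sample} to each batch conditionally on the earlier ones: part (a) to the first, part (c) to the second, and part (b) to the third. Since $|\mathcal V_i|\le m(1+\kappa n)$, fewer than $D^5$ statements are used. Assume that they all hold. By \eqref{eq:inc},
\[
\|P_c\|_\infty\le\nu/n_c,\qquad\|P_c(k,\cdot)\|_2\le\sqrt{\nu/n_c}.
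\]
Distances between rows are measured in $\|\cdot\|_m$.

\smallskip
\textbf{Decomposing a residual row.} Fix $i$. Apply Lemma~\ref{lem:transport} with $A=P$ along the route with weight $\omega=\omega^i$:
\begin{equation}\label{eq:decomp}
\Delta_i=\sum_ka_k\Delta_k+\sum_{s<\ell}\sum_{k\in H_s}y^s_k\,d_{g_s(k),k},\qquad d_{c,k}:=[(I-P_c)\Delta_c]_k .
\end{equation}
We show that each term is close to one of the subspaces found in Steps 1 and 2, and that these have dimension at most $4/\tau^2$.

\smallskip
\textbf{The borrowed term.} We have $\|\bar G^i\|_F\le t$ and $\|G^i-\bar G^i\|_\op\le\delta t\le\tau t/2$. By Weyl's inequality, $\bar G^i$ has at least $\dim E_i$ singular values above $\tau t/2$. Hence $\dim E_i\le4/\tau^2$. If $\Pi$ projects onto $E_i$, then $\|\bar G^i(I-\Pi)\|_\op\le2\tau t$.

Put $x_k=a_k/\sqrt{\omega_k}$, with $x_k=0$ when $\omega_k=0$. Then $\|x\|_2\le\Gamma$ and $\sum_ka_k\Delta_k=\sqrt m\,x^\top\bar G^i$. So this term has norm at most $\Gamma t$ and lies within $2\Gamma\tau t$ of $E_i$.

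\smallskip
\textbf{The local terms.} The block $M_c$ is within Frobenius distance $t\sqrt{n_cm}$ of a matrix of rank at most $\nu$. By the Eckart--Young theorem, it has at most $\nu+\tau^{-2}$ singular values above $\tau t\sqrt{n_cm}$. Hence $\dim F_{c,k}\le\nu+1+\tau^{-2}\le4/\tau^2$.

Directly from its definition, $\|d_{c,k}\|_m\le(1+\sqrt\nu)t$. On the other hand $(I-P_c)\Ws_c=0$, so
\[
d_{c,k}=P_c(k,\cdot)M_c-M_k .
\]
Thus $d_{c,k}$ is a combination of rows of the \emph{known} matrix $M$. Its distance from $F_{c,k}$ is at most
\[
m^{-1/2}\,\|P_c(k,\cdot)\|_2\cdot\tau t\sqrt{n_cm}\le\sqrt\nu\,\tau t .
\]

\smallskip
\textbf{The row fit.} Project each term of \eqref{eq:decomp} onto its subspace and expand it in the chosen basis. The $\ell_1$ norm of its coefficients is at most $2/\tau$ times its norm. Since $\sum_{s<\ell}\|y^s\|_1\le\Gamma$ and $2+\sqrt\nu\le3\sqrt\nu$, we obtain coefficients $\gamma^\star$ with
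\[
\|\gamma^\star\|_1\le\frac2\tau(2+\sqrt\nu)\Gamma t\le R,\qquad\Big\|\Delta_i-\sum_v\gamma^\star_vv\Big\|_m\le3\sqrt\nu\,\Gamma\tau t .
\]
By Lemma~\ref{lem:sample}(c), on the feasible set the objective of Step 3 is within $2R\delta t$ of $\|\Delta_i-\sum_v\gamma_vv\|_m^2-\|\Delta_i\|_m^2$. Comparing its minimizer with $\gamma^\star$ gives
\[
\|\Ws_i-M'_i\|_m^2\le9\nu\Gamma^2\tau^2t^2+4R\delta t=(9\nu\Gamma^2+24\sqrt\nu\,\Gamma)\tau^2t^2 .
\]
So every row of $M'$ has error at most $t':=6\sqrt\nu\,\Gamma\tau t$.

\smallskip
\textbf{The learned relations hold entrywise.} For any feasible $A_c$ in Step 4, each row of $(I-A_c)(\Ws_c-M'_c)$ has norm at most $(1+\nu)t'$. The matrix $P_c$ is feasible and $(I-P_c)\Ws_c=0$, so the minimum in Step 4 is at most $(1+\nu)t'$. Therefore each row of $(I-\widehat A_c)\Ws_c$ has norm at most $2(1+\nu)t'\le3\nu t'$.

These rows lie in the row space of $\Ws_c$. By \eqref{eq:inc}, every vector $x=xQ_c$ in that space satisfies $\|x\|_\infty\le\sqrt\nu\,\|x\|_m$. Hence
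\begin{equation}\label{eq:relations}
\|(I-\widehat A_c)\Ws_c\|_\infty\le18\nu^2\Gamma\tau t\qquad\text{for all }c .
\end{equation}

\smallskip
\textbf{The relay.} Fix $(i,j)$. Apply Lemma~\ref{lem:transport} with $A=\widehat A$ and $Z=\Ws$, along the route with weight $\omega^{ij}$. By \eqref{eq:relations},
\[
\Big|\Ws_{ij}-\sum_k\widehat a_k\Ws_{kj}\Big|\le18\nu^2\Gamma^2\tau t .
\]
Next apply Lemma~\ref{lem:sample}(b), with $\mu$ equal to $\omega^{ij}$ and $f$ equal to $\widehat a/\Gamma$, both placed on column $j$. Its hypothesis is (P2). It gives $|M^+_{ij}-\sum_k\widehat a_k\Ws_{kj}|\le\Gamma\delta t$. The two errors sum to at most $19\nu^2\Gamma^2\tau t<t/2$.
\end{proof}

\begin{theorem}[Error for a Given Plan]\label{thm:plan}
There is a universal constant $C_2$ such that the following holds for every $\ell\ge1$ and every $(\ell,L,\eta)$-plan with $\eta$ as in \eqref{eq:par}. If $NL\ge C_2\nu^{12\ell+12}\,T\log D$, then with probability at least $1-TD^{-10}$,
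\[
\|\widehat W-\Ws\|_\infty\le2^{-T}\alpha+C_2\nu^{6\ell+6}\bigg(\sigma\sqrt{\frac{T\log D}{NL}}+\beta\bigg).
\]
\end{theorem}

\begin{proof}
We have $\delta^{-1}=40^3\nu^{6\ell+6}$. For large $C_2$, the hypothesis gives $N_0\ge N/(6T)$ and $N_0L\ge4C_1\delta^{-2}\log D$. Since $(1+x)^2\le4\max(1,x^2)$, condition \eqref{eq:cond} holds whenever $t\ge t_\star$. Apply Lemma~\ref{lem:round} to each round, conditionally on the past. The bound $\|\Ws-M\|_\infty\le t$ is preserved, and at termination $t\le\max(2^{-T}\alpha,t_\star)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\psi=\sqrt{\log\nu\log D}$ and $\ell=\lceil\sqrt{\log D/\log\nu}\,\rceil$. Since $2\le\nu\le D$,
\[
\nu\le e^\psi,\qquad\nu^\ell\le e^{2\psi},\qquad n^{1/\ell}\le e^\psi .
\]
Also $\ell$, $\log D$ and any universal constant are at most $e^{O(\psi)}$. Hence $\frac\eta2(\frac\eta{4n})^{1/\ell}\ge e^{-O(\psi)}$. For large $C$, Proposition~\ref{prop:plan} therefore applies with $\rho=1/(\kappa^2K)$ and gives $L\ge\Lambda(\rho)/(4\ell)$. Theorem~\ref{thm:plan} now gives \eqref{eq:main}, because all its prefactors are $e^{O(\psi)}$. The running time is polynomial because $\Lambda(\rho)\ge1/N$ and $T\le N$.
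\end{proof}

\subsection{Subspace Recovery and Exact Recovery}

\begin{lemma}[Perturbation]\label{lem:pert}
Let $W$ have rank $r$, column and row projectors $P,Q$, and nonzero singular values at least $\varsigma$. Suppose $\|M-W\|_F\le\epsilon$, and let $\widehat P,\widehat Q$ project onto the top $r$ left and right singular vectors of $M$. Then
\[
\|\widehat P-P\|_\op\le\frac{2\epsilon}\varsigma,\qquad\|\widehat Q-Q\|_\op\le\frac{2\epsilon}\varsigma,\qquad\|(I-\widehat P)W(I-\widehat Q)\|_F\le\frac{4\epsilon^2}\varsigma .
\]
\end{lemma}

\begin{proof}
By Eckart--Young, $\|(I-\widehat P)M\|_F\le\epsilon$, so $\|(I-\widehat P)W\|_F\le2\epsilon$. Likewise $\|W(I-\widehat Q)\|_F\le2\epsilon$. Projectors of equal rank satisfy $\|\widehat P-P\|_\op=\|(I-\widehat P)P\|_\op$. Now use $P=WW^\dagger$, $Q=W^\dagger W$ and $W=WW^\dagger W$, where the pseudoinverse has $\|W^\dagger\|_\op\le1/\varsigma$.
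\end{proof}

Corollary~\ref{cor:subspace} is the case $W=\Ws_c$, $M=\widehat W_c$ and $\epsilon=\varepsilon\sqrt{n_cm}$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Define the linear map
\[
\cL Z=\Big((Z_{ij})_{(i,j)\in\Omega},\ \big((I-P_c)Z_c(I-Q_c)\big)_{c\in\cC}\Big),
\]
with the Euclidean norm on its values.

\smallskip
\textbf{Injectivity.} We show that for a universal $C_3$, with probability at least $1-D^{-10}$,
\begin{equation}\label{eq:inj}
\|Z\|_F\le D^{C_3}\|\cL Z\|\qquad\text{for all }Z .
\end{equation}
Use the first $T_0=\lceil3\log_2D\rceil\le D^2$ batches. For batch $h$ and a matrix $Z$, form $Y$ with $M=\Ws-Z$. Then $Y_{kj}=w_{kj}Z_{kj}$, where $w_{kj}\ge0$ does not depend on $Z$, has mean at most one, and vanishes outside $\Omega$. Let $\widetilde Y_{kj}=Y_{kj}\one\{\pi_{kj}\ge L/m\}$. Using $A=P$ on the route with weight $\omega^{ij}$, and writing $c=g_s(k)$ in the second sum, put
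\[
(\mathcal R_hZ)_{ij}=\sum_ka_kY_{kj}\one\{\pi_{kj}\ge L\omega^{ij}_k\}+\sum_{s<\ell}\sum_{k\in H_s}y^s_k\Big[(I-P_c)\big(\widetilde Y_cQ_c+Z_c(I-Q_c)\big)\Big]_{kj}.
\]
This is a linear function of $\cL Z$. By Markov's inequality, all the $w_{kj}$ in these batches are at most $D^{15}$, except with probability $D^{-11}$. Since $\Gamma\le e^{2\psi}\le D^2$, we then have $\|\mathcal R_hZ\|_\infty\le D^{O(1)}\|\cL Z\|$ for all $Z$ and $h$.

Now fix $Z\neq0$ and let $t=\|Z\|_\infty$. Apply Lemma~\ref{lem:sample}(b) with $\mu$ uniform on one row and $f$ given by a column of $Q_c/\nu$. Its hypothesis is (P1), and it gives $\|(\widetilde Y_c-Z_c)Q_c\|_\infty\le\nu\delta t$. Apply it also to the first sum, as in the relay step. These are at most $D^3$ statements. Comparing with \eqref{eq:transport}, we get, except with probability $D^{-17}$,
\[
\|Z-\mathcal R_hZ\|_\infty\le\Gamma\delta t\,\big(1+\nu(1+\nu)\big)\le\|Z\|_\infty/2 .
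\]

Let $\mathcal E_h=(I-\mathcal R_{T_0})\cdots(I-\mathcal R_{h+1})$, with $\mathcal E_{T_0}=I$. The batches are independent, so we can apply the last bound one factor at a time, starting from each of the $nm$ coordinate matrices. Except with probability $nmT_0^2D^{-17}\le D^{-11}$, this gives $\|\mathcal E_h\|_{\infty\to\infty}\le D^22^{h-T_0}$ for all $h$. In particular $\|\mathcal E_0\|_{\infty\to\infty}\le1/2$. Since $I-\mathcal E_0=\sum_{h=1}^{T_0}\mathcal E_h\mathcal R_h$, every $Z$ satisfies $\|Z\|_\infty\le2D^2\sum_h\|\mathcal R_hZ\|_\infty$. This proves \eqref{eq:inj}.

\smallskip
\textbf{Convergence.} The rest of the proof is deterministic. Suppose $\epsilon=\|M-\Ws\|_F\le\varsigma D^{-C_3-1}/32$. By Weyl's inequality, the projectors in \eqref{eq:newton} have the same ranks as $P_c$ and $Q_c$. Define $\widehat\cL$ like $\cL$, using these projectors. By Lemma~\ref{lem:pert} and $|\cC|\le D^2$, we have $\|\widehat\cL-\cL\|\le4D\epsilon/\varsigma$. So $\|Z\|_F\le2D^{C_3}\|\widehat\cL Z\|$ for all $Z$.

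By the same lemma, the objective of \eqref{eq:newton} at $\Ws$ is at most $(4D\epsilon^2/\varsigma)^2$. Its minimizer $Z$ therefore satisfies $\|\widehat\cL(Z-\Ws)\|\le8D\epsilon^2/\varsigma$, and
\[
\|Z-\Ws\|_F\le16D^{C_3+1}\epsilon^2/\varsigma\le\epsilon/2 .
\]
This is quadratic convergence. By Theorem~\ref{thm:main}, the starting point has $\|\widehat W-\Ws\|_F\le D2^{-T}\alpha$, which is small enough when $C'$ is large.
\end{proof}

\section{Theory for the Lower Bounds}

\subsection{Stopping Sets Are Obstructions}

We use the two-point method. Suppose two matrices differ by $\varepsilon$ in some entry, and their data distributions are within total variation $1/2$. Then any estimator has error at least $\varepsilon/2$ with probability at least $1/4$ under one of them. By Pinsker's inequality, a Kullback--Leibler divergence of at most $1/2$ suffices.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
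Write $\Lambda=\Lambda(1/\nu)$ and let $0<\varepsilon\le2\alpha$. If $\Lambda$ is attained by a stopping set $S$ and a column $j$, take
\[
W=\alpha\one_S\one^\top,\qquad W'=\one_S(\alpha\one-\varepsilon e_j)^\top .
\]
If it is attained by a row $i$ and a set $J$, take
\[
W=\alpha\one\one_J^\top,\qquad W'=(\alpha\one-\varepsilon e_i)\one_J^\top .
\]
Every block is zero or has rank one. The projector onto a nonzero $\one_{S\cap I_c}$ has diagonal at most $\nu/n_c$, because $S$ is $(1/\nu)$-stopping. The projector onto $\one_J$ has diagonal at most $\nu/m$. A nonzero vector of length $d$, with entries in $[-\alpha,\alpha]$ and at most one entry different from $\alpha$, has a projector with diagonal at most $2/d$. So $W,W'\in\cM(\nu,\alpha)$.

The two matrices differ by $\varepsilon$ on a set of $\pi$-measure $\Lambda$ and agree elsewhere. The total variation distance is thus at most $N\Lambda$, and $\varepsilon=2\alpha$ gives the first case. For $\sigma>0$ the divergence is $N\Lambda\varepsilon^2/(2\sigma^2)$, and $\varepsilon=\min\{2\alpha,\sigma/\sqrt{N\Lambda}\}$ gives the second.
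\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
If $\nu,\kappa=D^{o(1)}$, then $K=D^{o(1)}$, and $\rho\ge D^{-\epsilon}$ eventually for each $\epsilon>0$. So for $\zeta>\zeta^\star$, Theorem~\ref{thm:main} applies with $T=\lceil\log^2D\rceil$ for all large $D$.

The $\limsup$ in the definition of $\zeta^\star$ is nondecreasing in $\epsilon$, so it is at least $\zeta^\star$ for every $\epsilon$. If $\zeta<\zeta^\star$, we can therefore choose increasing $D_k\ge2^k$ with $N\Lambda(D_k^{-1/k})\le1/2$. Put $\nu=D_k^{1/k}$ at $D_k$ and $\nu=2$ elsewhere, and apply Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Expander Designs and the Factor $K$}

For all $d\ge3$ and $k\ge0$, there is a $d$-regular bipartite graph with $2^kd^2$ edges and second largest eigenvalue at most $2\sqrt{d-1}$. It is obtained from $K_{d,d}$ by repeated $2$-lifts \cite{mss}. Its \emph{design} has the edges as rows, and one category for the edges at each vertex, so $\kappa=2$. The next lemma is the edge count of Alon and Chung \cite{ac}.

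\begin{lemma}\label{lem:exp}
In such a design, if $\rho\ge4/\sqrt d$, every $\rho$-stopping set contains at least a fraction $\rho^2/2$ of the rows.
\end{lemma}

\begin{proof}
Let $V$ be the vertex set, $B$ the adjacency matrix, and $U$ the set of endpoints of a stopping set $S$. Then
\[
\rho d|U|\le2|S|\le\one_U^\top B\one_U\le d|U|^2/|V|+2\sqrt d\,|U| .
\]
So $|U|\ge\rho|V|/2$, and $|S|\ge\rho d|U|/2\ge(\rho^2/2)(d|V|/2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $d\to\infty$. Take the design with $n=m=2^kd^2$, where $k$ is chosen so that $\psi=\sqrt{\log\nu\log D}=(1+o(1))\log d$. Use standard Gaussian noise and set
\[
\alpha=\sigma=1,\quad\beta=0,\quad N=n^2,\quad T=\lceil\log_2n\rceil,\quad K=e^{\psi/13},\quad\rho=1/(4K).
\]
For large $d$, Lemma~\ref{lem:exp} gives $N\Lambda(\rho)\ge n/(32K^2)\ge KT$. The guarantee \eqref{eq:main} would then bound the error by
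\begin{equation}\label{eq:would}
1/n+6K^2\sqrt{T/n}=e^{(2/13+o(1))\psi}/\sqrt n
\end{equation}
with probability tending to one.

Fix a row $i_0$ and put $x_i=\nu^{-\operatorname{dist}(i,i_0)/2}$, with distance measured in the line graph. Within a category these distances differ by at most one. So $x_i^2\le(\nu/d)\sum_{i'\in I_c}x_{i'}^2$ for $i\in I_c$.

At most $(2d)^h$ rows lie within distance $h$ of $i_0$. For $h=\lfloor\log n/(2\log(2d))\rfloor$ we have $h\log\nu=(\frac12+o(1))\psi$. Hence for large $d$,
\[
\|x\|_2^2\le\sqrt n+n\nu^{-h}\le ne^{-\psi/3}.
\]
Let $\varepsilon=e^{\psi/6}/\sqrt n$. The matrices $x\one^\top$ and $x(\one-\varepsilon e_1)^\top$ lie in $\cM(\nu,1)$ and differ by $\varepsilon$ at $(i_0,1)$. The divergence between their data distributions is $N\varepsilon^2\|x\|_2^2/(2n^2)\le1/2$. So every estimator has error at least $\varepsilon/2$ with probability at least $1/4$ on one of them. This contradicts \eqref{eq:would}, because $1/6>2/13$.
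\end{proof}

\subsection{RELAY versus Overlapping Nuclear Norms}\label{app:game}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
Let $Z$ equal $\Ws$ on $\Omega$ and zero elsewhere. It is feasible and has zero loss. For every $c$,
\[
\|Z_c\|_*\le\sqrt{n_c}\,\|Z_c\|_F\le\tfrac12\sqrt{n_cm}=\tfrac12\|\Ws_c\|_F .
\]
Optimality therefore gives $\sum_c\lambda_c\|\widehat W_c\|_*\le\frac12\sum_c\lambda_c\|\Ws_c\|_F$. The claim follows from $\|\widehat W_c\|_*\ge\|\Ws_c\|_F-\|\widehat W_c-\Ws_c\|_F$.
\end{proof}

It remains to verify the claim of Section~\ref{sec:sites}. If $N\le nm/(8d)$, each category receives at most $m/8$ observations in expectation. By the Chernoff bound and a union bound, all of them receive at most $m/4$, with probability tending to one. With $Z$ as above,
\[
\|Z_c\|_*\le\tfrac12\sqrt{dm},\qquad\|Z\|_*\le\sqrt{mN}\le\tfrac12m\sqrt n .
\]
Suppose $\|W-\Ws\|_\infty<1/2$. Then $\|W_c\|_*\ge\|W_c\|_F>\frac12\sqrt{dm}$ for all $c$. Since $(\Ws)^\top\Ws=nI$, we also have
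\[
\|W\|_*\ge\frac{\operatorname{tr}(W^\top\Ws)}{\|\Ws\|_\op}>\tfrac12m\sqrt n .
\]
Every penalty is strictly larger at $W$ than at $Z$, and $Z$ has zero loss. So $W$ is not a minimizer for any nonzero combination of the category and global nuclear norms with nonnegative weights.

\end{document}
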